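# The Sample Complexity of Detecting Wrong Mixing Weights with an Unnormalised Density

Claude

*Autonomous unpublished manuscript*

**Abstract.** Goodness-of-fit tests based on kernelized Stein discrepancy need only an unnormalised target density, but they are blind to the weights of well-separated modes. We determine how many observations *any* test needs to detect wrong weights, when the modes are disjointly supported translates of one shape at unknown locations and the density may be evaluated any fixed finite number of times. For each target with distinct weights and each reweighting, we find this number up to a constant factor. One parameter-free perturbation test, valid in finite samples for every density, succeeds with $O(n^{7/4})$ observations whenever some valid test succeeds with $n$, and the exponent $7/4$ is optimal. Against all reweightings by factors in $[1/2,2]$ at small total variation distance $\varepsilon$, the worst case over $M$ modes is of order $M^{2/3}\varepsilon^{-4/3}+M^{1/2}\varepsilon^{-2}$. The first term disappears if the normalising constant is supplied. Finally, for $s$-Hölder densities on $\mathbb R^d$ with support of volume at most one and likelihood ratio in $[1/2,2]$, the minimax separation rate is $n^{-\min\{2s/(4s+d),\,3s/(3s+2d)\}}$. This is slower than the classical rate exactly when $d>6s$.

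## 1 Introduction

Kernelized Stein discrepancy (KSD) allows a sample from a candidate distribution $Q$ to be tested against a target $P$ whose density is known only up to a constant (Chwialkowski et al., 2016; Liu et al., 2016). It depends on the target through the score function, which hardly changes when well-separated modes are reweighted. Liu, Duncan and Gandy (2023) showed that the power of the test can then fall to its level. They restored power in experiments by perturbing the sample with a $P$-invariant Markov kernel that jumps between modes, and they identified the need to locate the modes as a main limitation.

This leaves open how much of the blindness belongs to KSD and how much to the testing problem. Suppose that a search cannot find the modes, so that the only accessible ones are those visited by the sample. Which errors in the weights can be detected, and with how many observations? Is perturbation the right way to detect them?

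**Contributions.** Our first three results concern mixtures of disjointly supported translates of one shape at unknown locations. All lower bounds allow any fixed finite number of adaptive density evaluations.

1. For each target with distinct weights and each reweighting, we determine the sample complexity of the best valid test up to an absolute constant (Theorem 3.1). The answer is an explicit functional, which takes the place of the Hellinger distance in classical testing.
2. A single perturbation test needs at most the $7/4$ power of the best sample size, up to a constant, simultaneously for all targets and reweightings. No test has a smaller exponent (Theorem 4.3).
3. For each target with largest weight at most $1/2$, we determine the complexity of detecting all reweightings by factors in $[1/2,2]$ at small distance $\varepsilon$, up to a constant rescaling of $\varepsilon$ (Theorem 3.2). A sum of cube roots of the weights appears beside the $2/3$-norm of Valiant and Valiant (2017).
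4. For Hölder densities with support of bounded volume and likelihood ratio in $[1/2,2]$, we determine the minimax rate (Theorem 5.1). No mixture structure is assumed here.

**Outline.** Section 2 sets up the problem. Section 3 gives the limits of all valid tests. Section 4 presents the test, and Section 5 gives transition kernels for it and treats smooth targets. Section 6 discusses related work and Section 7 concludes. Proofs are in the appendices.

**Notation.** The target has density $p=p^*/Z$ on $\mathbb R^d$, where $Z$ is unknown. We test $H_0:Q=P$ from independent observations of $Q$, and assume $Q\ll P$. The level is $\alpha=0.05$. We write $a\vee b=\max(a,b)$, $\mathrm{TV}$ for total variation distance, and $\mathrm{Hel}^2(\nu,\nu')=\sum_k(\sqrt{\nu_k}-\sqrt{\nu'_k})^2$. Constants in $\lesssim$ and $\asymp$ are absolute, except in Section 5.2 and Appendix F.

## 2 Testing with an Unnormalised Density

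A *test* is a randomised procedure that receives $n$ observations and evaluates $p^*$, with any derivatives that exist, at no more than $T$ adaptively chosen points. The budget $T$ is finite and fixed in advance, but otherwise arbitrary. This covers score evaluations, mode searches and Metropolis–Hastings perturbations.

Fix a smooth probability density $\varphi$ supported inside $(0,1)^d$. A *separated mixture* is a target
$$p^*=\sum_{i=1}^M w_i\,\varphi(\cdot-\mu_i),\qquad w_i>0,$$
with distinct $\mu_i\in\mathbb Z^d$. We call $(\mu_i)$ the *placement*. A test is *valid* if, for every separated mixture, it rejects with probability at most $\alpha$ when $Q=P$. This weak requirement strengthens our lower bounds. The test of Section 4 has level $\alpha$ for every density.

Let $\pi$ and $q$ be probability vectors of the same finite length, with $\pi$ positive. A test *detects* $(\pi,q)$ if, for every placement, it rejects with probability at least $0.9$ when $w=\pi$ and $Q$ has density $\sum_iq_i\varphi(\cdot-\mu_i)$. We study two sample complexities:

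- $n^*(\pi,q)$ is the least $n$ for which some valid test detects $(\pi,q)$.
- $n^*(\pi,\varepsilon)$ is the least $n$ for which one valid test detects $(\pi,q)$ for all $q$ with $\pi/2\le q\le2\pi$ and $\mathrm{TV}(q,\pi)\ge\varepsilon$.

In the first definition the test may be designed with full knowledge of $\pi$ and $q$. It does not know the placement, and it must keep its level on all other separated mixtures.

## 3 Limitations of All Valid Tests

### 3.1 A Single Alternative

A test can compare the frequency $q_i$ of a mode with $c\pi_i$, but it does not know the scale $c$. For $q>0$ and $u\ge0$, put
$$\delta(q,u)=\frac{|q-u|}{q\vee u},\qquad
f_n(q,u)=\begin{cases}\delta\min(\delta,nq),&u\le q,\\ \delta^2\min(1,nu),&u\ge q,\end{cases}$$
where $\delta=\delta(q,u)$. Define
$$H_n(\pi,q)=n\inf_{c>0}\sum_{i:q_i>0}q_if_n(q_i,c\pi_i),\qquad n_H(\pi,q)=\inf\{n\ge1:H_n(\pi,q)\ge1\}.$$
Here $n$ is real, and $H_n/n$ is non-decreasing in $n$. The next result is proved in Appendix B.

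**Theorem 3.1.** For all $\pi$ and $q$, we have $n^*(\pi,q)\gtrsim n_H(\pi,q)$. If the entries of $\pi$ are distinct, then $n^*(\pi,q)\asymp n_H(\pi,q)$.

*Remark.* We have $n_H=\infty$ exactly when $q$ is proportional to $\pi$ on its own support. Thus deleting modes is the only error in the weights that can never be detected. A mode with $q_i\asymp c\pi_i\gtrsim1/n$ contributes the usual Hellinger term. Rarer modes contribute less, because a mode that is seen once may belong to a target with a different number of modes.

### 3.2 All Alternatives at a Given Distance

For a finite or countable probability vector $\pi$ and $\eta\in(0,1)$, let $\tau=\sup\{z:\sum_{\pi_i<z}\pi_i\le\eta\}$. Set
$$A=\sum_i\pi_i(\pi_i\vee\tau)^{-2/3},\qquad B=\sum_i\pi_i(\pi_i\vee\tau)^{-1/3},\qquad N_\pi(\eta)=\frac{A}{\eta^{4/3}}+\frac{B^{3/2}}{\eta^2}.$$
Apart from the clipping of the lightest modes, $A=\sum_i\pi_i^{1/3}$ and $B^{3/2}=\|\pi\|_{2/3}$. The function $N_\pi$ is decreasing. Since $\sum_{\pi_i<\tau}\pi_i\le\eta\le\sum_{\pi_i\le\tau}\pi_i$,
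$$A\ge\eta\tau^{-2/3},\qquad B\ge1\vee\eta\tau^{-1/3}.\tag{1}$$
The following two results are proved in Appendix C.

**Theorem 3.2.** If $\max_i\pi_i\le1/2$ and $0<\varepsilon<1/400$, then
$$N_\pi(400\varepsilon)\lesssim n^*(\pi,\varepsilon)\lesssim N_\pi(\varepsilon/200).$$
The upper bound does not need the condition on $\max_i\pi_i$.

**Corollary 3.3.** Let $M\ge2$ and $0<\varepsilon<1/400$. The supremum of $n^*(\pi,\varepsilon)$ over vectors with at most $M$ entries is of order
$$M^{2/3}\varepsilon^{-4/3}+M^{1/2}\varepsilon^{-2}.$$
This remains true if validity is required only for mixtures with at most $M$ modes. If, in that case, the test is also given $Z$, then $O(M^{1/2}\varepsilon^{-2})$ observations suffice.

*Remark.* In high dimension the modes need not be spread over a large box. These two lower bounds already hold for placements in $\{0,1\}^d$, provided $201\,(T\vee1)M\le2^d$.

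## 4 A Test with Data-Driven Perturbation

### 4.1 Construction

In this section $P$ and $Q\ll P$ are arbitrary. Fix a countable measurable partition of $\mathbb R^d$ into *cells* $C_i$, for example unit cubes or basins of attraction. Write
$$w_i=\int_{C_i}p^*,\qquad\pi_i=P(C_i),\qquad q_i=Q(C_i).$$
The sample is split into three batches of size $m$. The first supplies the cells between which we jump, the second sets the weights of the statistic, and the third is perturbed.

**Algorithm 1.** The input $\varepsilon\in(0,1]$ is optional.

1. Let $D$ index the cells met by the first batch, and let $\Omega=\bigcup_{i\in D}C_i$. Choose a $P$-reversible transition kernel $\mathcal K$ that fixes the points outside $\Omega$.
2. Compute estimates $\hat w_i$ of $w_i$ for the cells met by the first two batches. Let $\hat Q$ be the fraction of the second batch in $\Omega$. For $i\in D$, put
$$\hat u_i=\hat Q\,\hat w_i\Big/\sum_{j\in D}\hat w_j,\qquad a_i^{(0)}=(\hat u_i\vee m^{-6/7})^{-1}.$$
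3. If $\varepsilon$ is given, let $t$ be the $\lceil\varepsilon m/4\rceil$-th smallest of the $m$ values of $\hat w$ in the second batch. For $i\in D$ and $\gamma\in\{2/3,4/3\}$, put $a_i^{(\gamma)}=(\hat w_i\vee t)^{-\gamma}$.
4. For each $X_j$ in the third batch, independently draw $X_j'\sim\mathcal K(X_j,\cdot)$. For each weight vector $a$, put
$$\xi_j=\big(\sqrt{a_i}\,[\mathbf 1_{C_i}(X_j)-\mathbf 1_{C_i}(X_j')]\big)_{i\in D},\qquad h_{jk}=\langle\xi_j,\xi_k\rangle.$$
5. Reject if, for some weight vector,
$$\sum_{j\ne k}h_{jk}>\Big(\frac8\alpha\sum_{j\ne k}h_{jk}^2\Big)^{1/2}.\tag{2}$$

Steps 1–3 do not use the third batch, and any undefined weight is set to zero. Up to scaling, the statistic estimates a kernel Stein discrepancy for the Stein operator $\mathcal K-I$.

### 4.2 Level and Power

The next two results are proved in Appendix D.

**Proposition 4.1.** For every target density and every $m$, each rule of the form (2) rejects with probability at most $\alpha/4$ under $H_0$. In particular, Algorithm 1 has level $\alpha$.

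Call the implementation *accurate* if $\mathcal K(x,C_j)=\pi_j/P(\Omega)$ for $P$-almost all $x\in\Omega$ and all $j\in D$, and the $\hat w_i$ are within a factor $2$ of a common multiple of the $w_i$. To exclude errors that only delete modes, define
$$\operatorname{dist}(q,\pi)=\inf_{c>0}\sum_i\min(q_i,|q_i-c\pi_i|).$$
This is the $\ell_1$ distance from $q$ to the rescaled restrictions of $\pi$.

**Theorem 4.2.** There is an absolute constant $C$ such that, for all $P$, $Q\ll P$ and partitions, an accurate implementation rejects with probability at least $0.95$ in each of the following cases.

(i) $H_n(\pi,q)\ge1$ and $m\ge Cn^{7/4}$. Only $a^{(0)}$ is needed.

(ii) The input $\varepsilon$ satisfies $\operatorname{dist}(q,\pi)\ge\varepsilon$ and $m\ge CN_q(\varepsilon/12)$.

These sample sizes depend only on the cell probabilities. They do not involve the dimension or the distances between cells.

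### 4.3 One Test for All Alternatives

Theorems 3.1 and 4.2 give the first half of the next result, which is proved in Appendix E.

**Theorem 4.3.** Run Algorithm 1 without $\varepsilon$, using unit cubes and the translation kernel of Section 5.1. It detects every pair $(\pi,q)$ whenever $m\ge Cn^*(\pi,q)^{7/4}$, for an absolute constant $C$. No sequence of valid tests, one for each sample size, has this property with an exponent below $7/4$.

*Remark.* There is no such theorem for a fully known target. With $M$ equal weights, a likelihood ratio test detects a given alternative at constant distance from $O(1)$ observations. Any single test needs order $\sqrt M$ for some such alternative (Paninski, 2008).

## 5 Transition Kernels and Smooth Targets

### 5.1 Choosing the Kernel

Let the cells be the cubes $\mu_i+[0,1)^d$, with $\mu_i\in\mathbb Z^d$.

**Translation kernel.** Move $\mu_i+y\in\Omega$ to $\mu_j+y$, choosing $j\in D$ with probability proportional to $p^*(\mu_j+y)$. This is a Gibbs update of the cell given $y$, so it is reversible for every $P$. Take $\hat w_i=p^*(\mu_i+y_0)$, where $y_0$ is the fractional part of the first observation. For separated mixtures this implementation is accurate, and it uses $O(m^2)$ evaluations in any dimension.

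**Metropolis kernel.** For modes of arbitrary shapes, run $r$ Metropolis steps with uniform proposals on $\Omega$. This kernel is also reversible for every $P$. If $p\le\Lambda$, one step dominates $P(\Omega)(\Lambda m)^{-1}P(\cdot\mid\Omega)$. The output is therefore within total variation distance
$$\exp\{-rP(\Omega)/(\Lambda m)\}\tag{3}$$
of $P(\cdot\mid\Omega)$. Estimate $w_i$ by averaging $p^*$ over $r$ uniform points of $C_i$. The relative variance of this estimate is at most $\Lambda/(r\pi_i)$.

### 5.2 The Minimax Rate for Smooth Targets

Fix $s>0$ and $d\ge1$. A function has Hölder norm at most $\Lambda$ if its derivatives of order up to $\lceil s\rceil-1$ are bounded by $\Lambda$, and those of the top order are $(s+1-\lceil s\rceil)$-Hölder with constant $\Lambda$. Let $\mathcal H$ consist of the densities $p$ on $\mathbb R^d$ with Hölder norm at most $\Lambda$ and $\mathrm{vol}\{p>0\}\le1$. Their supports may be scattered arbitrarily. We take $\Lambda$ sufficiently large in terms of $s$ and $d$, and constants may now depend on $s,d,\Lambda$.

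**Theorem 5.1.** Consider tests that have level $\alpha$ whenever $p\in\mathcal H$, and power at least $0.9$ whenever
$$P\text{ and }Q\text{ have densities in }\mathcal H,\qquad\tfrac12\le\frac{dQ}{dP}\le2,\qquad\mathrm{TV}(Q,P)\ge\varepsilon,$$
in both cases for every value of $Z$. For sufficiently small $\varepsilon$, the least sample size of such a test is of order
$$\varepsilon^{-2-d/(2s)}+\varepsilon^{-1-2d/(3s)}.$$
It is attained by a test that has level $\alpha$ for every density and makes a number of evaluations polynomial in the sample size. If $P$ is fully known, the order is $\varepsilon^{-2-d/(2s)}$.

The proof is in Appendix F. The first term is Ingster's rate. The second is of larger order exactly when $d>6s$, for example for Lipschitz densities in dimension seven or more.

## 6 Related Work

**Blindness and perturbation.** The insensitivity of score-based methods to mixing weights is discussed by Gorham et al. (2019) and Wenliang and Kanagawa (2020). The use of a non-irreducible $P$-invariant jump kernel to repair the KSD test is due to Liu, Duncan and Gandy (2023). They adapt the jumps of Pompe et al. (2020), and one of their variants starts part of its mode search from training points. Algorithm 1 builds on these ideas. Monmarché (2026) estimates the weights of modes that have already been found and sampled. Our results also cover samples that miss most modes.

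**Identity testing.** For a fully known discrete target, Paninski (2008) proved the lower bound $\sqrt M/\varepsilon^2$. Valiant and Valiant (2017) found the dependence on the trimmed $2/3$-norm. The term $B^{3/2}/\varepsilon^2$ and the weights $\pi_i^{-2/3}$ come from their work. Blanca et al. (2020) study the separate question of computational hardness for explicit unnormalised models.

**Unknown supports.** The closest earlier problem is generalised uniformity testing, which asks whether a distribution is uniform on some unknown set (Batu and Canonne, 2017). Diakonikolas, Kane and Stewart (2018) found its complexity to be $\varepsilon^{-4/3}\|q\|_3^{-1}+\varepsilon^{-2}\|q\|_2^{-1}$. This corresponds to equal weights in our setting. The rate in Corollary 3.3 for equal weights is thus essentially theirs, and the idea of matching two moments by a random support also comes from this literature. We treat arbitrary weights, individual alternatives and smooth densities.

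**Competitive testing.** Comparing one test with the best test for each instance follows Acharya et al. (2012), who obtained the exponent $3/2$ against symmetric two-sample tests.

**Smooth densities and calibration.** The classical rate is due to Ingster (1987). Balakrishnan and Wasserman (2019) give target-dependent rates for known Lipschitz densities. Our use of histograms for all $s>0$ follows Arias-Castro et al. (2018). Exact calibration by reversibility goes back to Besag and Clifford (1989). The two-moment power argument of Lemma D.1 is standard; see Kim et al. (2022).

## 7 Discussion and Conclusion

When modes cannot be found by search, part of the blindness is unavoidable. Deleted modes are invisible, and the unknown normalising constant raises the cost of checking $M$ weights from $M^{1/2}$ to $M^{2/3}$ at constant accuracy. Every other error in the weights can be detected by jumping between the modes that the sample visits, at sample sizes that are optimal in the senses of Theorems 3.2 and 4.3.

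### 7.1 Limitations and Future Work

Our lower bounds use modes that leave no trace outside their supports. They do not apply to model classes, such as exact Gaussian mixtures, in which the tails can lead a search to distant modes. Our upper bounds concern sample size. For modes of different shapes, the cost of an accurate implementation may grow exponentially with the dimension. We have not optimised constants or studied the test empirically.

## A Two Auxiliary Lemmas

### A.1 Evaluations Reveal Only the Visited Modes

A *type* specifies a weight and a probability density supported inside $(0,1)^d$. A *configuration* is a finite list of modes, each with a type and an intensity. Together with a placement, it defines a target through its weights and a candidate through its normalised intensities. It is *null* if the intensities are proportional to the weights.

Give each mode an independent Poisson count with its intensity as mean. The *record* lists, for each type, the multiset of positive counts.

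**Lemma A.1.** Consider two random configurations with at most $M'$ modes. Suppose that the first is null and the second has total intensity at least $100n$. Suppose that a test with $n$ observations has level $\alpha$ on the non-empty values of the first, for every placement. Suppose also that, with probability at least $1/6$, the second takes a value on which the test has power at least $0.9$ for every placement. Then the laws of the two records satisfy $\mathrm{Hel}^2\ge1/200$.

*Proof.* Assume $T\ge1$. Place the modes uniformly at distinct sites among $R\ge201TM'$ lattice sites. Draw from each mode as many points as its count. Apply the test to $n$ randomly chosen points, and accept if there are fewer than $n$.

Given the configuration, the placement and a total count of at least $n$, the chosen points are independent draws from the candidate. The rejection probability is therefore at most $0.05$ in the first experiment, and at least $0.98\times0.9/6=0.147$ in the second.

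Now answer the evaluations using only the modes with positive counts. The rejection probability of this modified run is a function of the record. Given the run, each unvisited mode is uniform on at least $R-M'$ sites. The two runs differ only if an evaluation falls in the cube of an unvisited mode, which has probability at most $TM'/(R-M')\le0.005$. Hence the records satisfy $\mathrm{Hel}\ge\mathrm{TV}\ge0.087$. ∎

### A.2 The Visited Modes Retain the Discrepancy

Let $D$ index the cells met by $m$ independent observations. Consider only cells with $q_i>0$, and write $\bar q_i=q_i\vee m^{-1}$.

**Lemma A.2.**

(i) Let $f_i\in[0,1]$ and $F=\sum_iq_if_i>0$. With probability at least $1-60/(mF)$, we have $\sum_{i\in D}\bar q_if_i\ge F/2$.

(ii) Let $f_i:[0,\infty)\to[0,1]$ be continuous, vanish at some $c_i>0$, and be non-increasing before $c_i$ and non-decreasing after it. Suppose $F=\inf_c\sum_iq_if_i(c)>0$. Then there is $c_0>0$ such that
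$$\sum_{c_i\le c_0}q_if_i(c_0)\ge F/2,\qquad\sum_{c_i>c_0}q_if_i(c_0)\ge F/2.\tag{4}$$
With probability at least $1-240/(mF)$, we have $\sum_{i\in D}\bar q_if_i(c)\ge F/4$ for all $c$ simultaneously.

*Proof.* (i) We have $\Pr(i\in D)\ge0.63\min(1,mq_i)$, so the sum has mean at least $0.63F$. The events $\{i\in D\}$ are negatively correlated, because $(1-q_i-q_j)^m\le(1-q_i)^m(1-q_j)^m$. Also
$$\operatorname{Var}(\bar q_i\mathbf 1_{i\in D})\le\bar q_i^2\min(mq_i,e^{-mq_i})\le q_i/m.$$
The variance of the sum is thus at most $F/m$, and Chebyshev's inequality applies.

(ii) As functions of $c_0$, both sums in (4) are continuous by dominated convergence, and they add up to at least $F$. The first vanishes at zero and the second tends to zero at infinity. So they are equal somewhere, which gives (4).

Apply (i) to each sum. For $c\ge c_0$ the terms of the first can only increase, and for $c\le c_0$ the same holds for the second. ∎

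Both $\delta(q_i,c\pi_i)$ and $f_n(q_i,c\pi_i)$ have the shape required in (ii), with $c_i=q_i/\pi_i$.

Below, $L$ is a large integer chosen last, and implied constants do not depend on it. "With high probability" means with probability at least $0.999$ once $L$ is large enough.

## B Proof of Theorem 3.1

### B.1 Lower Bound

Suppose that a valid test detects $(\pi,q)$ with $n$ observations. Fix $c>0$ and put $\lambda=200n$. Type $i$ has weight $\pi_i$ and shape $\varphi$.

The second configuration has one mode of type $i$, with intensity $x=\lambda q_i$. The null configuration has a random number of modes of type $i$, each with intensity $y=\lambda c\pi_i$, independently over $i$. If $x=0$ we use none. Otherwise let $\delta=\delta(x,y)$. We choose the number of modes so that the records of type $i$ satisfy
$$\mathrm{Hel}^2\lesssim\begin{cases}\min(x\delta^2,x^2\delta),&y\le x,\\ x\delta^2\min(1,y),&y\ge x.\end{cases}\tag{5}$$

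*The bound $x\delta^2$.* If $y\le2x$, use one mode. Then $\mathrm{Hel}^2\le(\sqrt x-\sqrt y)^2\le2x\delta^2$. If $y>2x$, use none. Then $\mathrm{Hel}^2\le2x\le8x\delta^2$.

*The bound $xy\delta^2$ for $x\le y\le1$.* Use one mode with probability $xe^{-x}/(ye^{-y})\le1$, and none otherwise. A count $k\ge1$ has null probability $\nu_k=xe^{-x}y^{k-1}/k!$. Its probability in the second configuration is $\nu_k(1-\delta)^{k-1}$. These counts contribute at most
$$\sum_{k\ge1}\nu_k(k-1)^2\delta^2\lesssim xy\delta^2.$$
The probabilities of a zero count differ by $O(xy\delta)$, and one of them is at least $e^{-1}$. Their contribution is therefore also $O(xy\delta^2)$.

*The bound $x^2\delta$ for $y\le x$.* Use $K\in\{\lfloor x/y\rfloor,\lceil x/y\rceil\}$ modes, with $\mathbb EK=x/y$. The total intensity $Y=Ky$ lies in $[y,2x]$ and has mean $x$. Hence
$$\mathbb E|Y-x|=2\mathbb E(x-Y)_+\le2x\delta.$$
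Two different modes are visited with probability at most $\mathbb E[Y(Y-y)]/2\le x^2\delta$.

Write $\mathrm{Poi}_z$ for the Poisson mass function. Since $\mathrm{Poi}_z(k)=z\,\mathrm{Poi}_z(k-1)/k$ and $\mathbb EY=x$,
$$\sum_{k\ge1}|\mathbb E\,\mathrm{Poi}_Y(k)-\mathrm{Poi}_x(k)|\le\mathbb E\big[Y\,\|\mathrm{Poi}_Y-\mathrm{Poi}_x\|_1\big]\le2\mathbb E\big[Y|Y-x|\big]\le8x^2\delta.$$
The records therefore satisfy $\mathrm{Hel}^2\le2\mathrm{TV}\le18x^2\delta$. This proves (5).

Squared Hellinger distance is subadditive over independent types. Summing (5), applying Lemma A.1 and taking the infimum over $c$ gives $H_n\gtrsim1$. Since $H_n/n$ is non-decreasing, $n_H\lesssim n$.

### B.2 Upper Bound

Let the $\pi_i$ be distinct, and let $n$ be an integer with $H_n\ge1$. Take $c_0$ from (4), and put
$$u_i=c_0\pi_i,\qquad\delta_i=\delta(q_i,u_i),\qquad f_i=f_n(q_i,u_i).$$
Partition the indices with $q_i>0$ into
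$$I_+=\{u_i\ge q_i\},\qquad I_-=\{u_i<q_i,\ nq_i\ge1\},\qquad I_0=\{u_i<q_i,\ nq_i<1\}.$$
The sum of $q_if_i$ is at least $1/(2n)$ over $I_+$, and at least $1/(4n)$ over $I_-$ or over $I_0$.

For any separated mixture, one evaluation at an observation gives the weight of its mode. Give that mode label $i$ if its weight equals $\pi_i$. Under a null hypothesis, every mode with label $i$ has probability $c'\pi_i$, where $c'=1/Z$. Under the alternative there is exactly one such mode.

We construct non-negative statistics $E_+$ and $E_-$ whose null means are at most one when $c'\ge c_0$ and $c'\le c_0$, respectively. Rejecting when both are at least $20$ is then valid by Markov's inequality.

*Labels in $I_+\cup I_-$.* Draw $m=Ln$ observations and retain one mode for each label seen. Let $D$ be the set of labels seen. In a fresh batch of $\mathrm{Poisson}(m)$ size, let $N_i$ be the count in the retained mode, and put
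$$\ell_i=e^{m(u_i-q_i)}(q_i/u_i)^{N_i}.$$
Given the first batch, these variables are independent. Their null means are $\exp\{m(u_i-q_i)(1-c'/c_0)\}$. Under the alternative,
$$\mathbb E\,\ell_i^{-1/2}=e^{-m(\sqrt{q_i}-\sqrt{u_i})^2/2}\le e^{-m\bar q_if_i/8},$$
because $\bar q_if_i\le(q_i\vee u_i)\delta_i^2$ on $I_+\cup I_-$.

*Labels in $I_0$.* Put
$$x=nq_i,\qquad y=n(u_i\vee q_i/2),\qquad\rho=1-e^{-y},\qquad\theta=\min(\delta_i,x)/24.$$
In a fresh batch of $\mathrm{Poisson}(n)$ size, let $K$ be the number of distinct modes seen with label $i$. Define
$$e_i=\mathbf 1_{K\le1}\,\{1+\theta(K-\rho)\}.$$

Under a null with $c'\le c_0$, each such mode is seen independently, with odds at most $o_0=e^y-1$. Note that $o_0\ge x/2\ge2\theta$. Let $o$ be the sum of these odds and $P_k=\Pr(K=k)$. Then $P_1=oP_0$ and $P_2\ge o(o-o_0)P_0/2$. Consequently
$$\mathbb Ee_i-1\le\theta(1-\rho)(o-o_0)P_0-P_2\le0.$$
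The last step is immediate if $o\le o_0$, and otherwise follows from $\theta\le o/2$.

Under the alternative, $K$ is Bernoulli with mean $1-e^{-x}$. Thus $\mathbb E(K-\rho)\ge x\delta_i/6$ and $\mathbb E(K-\rho)^2\le x$. The inequality $(1+z)^{-1/2}\le1-z/2+z^2$ for $|z|\le1/2$ gives
$$\mathbb E\,e_i^{-1/2}\le1-\theta x\delta_i/24=1-nq_if_i/576.$$

*Conclusion.* Let $E_+=\prod_{i\in D\cap I_+}\ell_i$. Let $E_-$ be the product of the $\ell_i$ over $D\cap I_-$ and of the $e_i$ over $I_0$ and $L$ independent batches. Their null means are as required.

By Lemma A.2(i), with high probability under the alternative, the means of $E_+^{-1/2}$ and $E_-^{-1/2}$ given the first batch are exponentially small in $L$. So both statistics exceed $20$ with probability at least $0.99$. Finally, accept if the batches require more than $6Ln$ observations. This preserves validity and leaves power at least $0.9$. ∎

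## C Proof of Theorem 3.2 and Corollary 3.3

### C.1 Lower Bound

Let $\lambda=200n$ and $x_i=\lambda\pi_i$, and choose numbers $\delta_i\in[0,1/4]$. Put $\rho_i=(1+\delta_i^2)^{-1}$ if $x_i\le1$, and $\rho_i=1$ otherwise.

The null configuration retains mode $i$ with probability $\rho_i$, giving it intensity $x_i$. The second configuration retains all modes, with intensities $x_ir_i$, where $r_i=\rho_i(1\pm\delta_i)$ has a uniform random sign. All choices are independent. Note that $0.7\le r_i\le1.25$ and $|r_i-1|\le1.25\delta_i$.

We claim that the records satisfy
$$\mathrm{Hel}^2\le\sum_i\min(x_i^2,x_i^3)\,\delta_i^4\tag{6}$$
whenever the right side is at most one. Drop the index, and let $r'$ be Bernoulli with mean $\rho$. The likelihood ratios $\mathcal L_r=\mathrm{Poi}_{xr}/\mathrm{Poi}_x$ satisfy
$$\langle\mathcal L_r,\mathcal L_{\tilde r}\rangle=e^{x(r-1)(\tilde r-1)}\qquad\text{in }L^2(\mathrm{Poi}_x).$$

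If $x>1$, the $\chi^2$ divergence is $\cosh(x\delta^2)-1\le x^2\delta^4$.

If $x\le1$, then $r$ and $r'$ both have first and second moments equal to $\rho$. For $k\ge3$, the $k$-th moments of $r-1$ and $r'-1$ are at most $1-\rho\le\delta^2$ in absolute value. Expanding the exponential gives
$$\|\mathbb E\mathcal L_r-\mathbb E\mathcal L_{r'}\|^2\le4\delta^4\sum_{k\ge3}\frac{x^k}{k!}\le0.88\,x^3\delta^4.$$
Since $\mathbb E\mathcal L_{r'}\ge\rho\ge16/17$, the $\chi^2$ divergence is at most $x^3\delta^4$. As $\mathrm{Hel}^2\le\chi^2$, this proves (6).

The second configuration has $q_i=\pi_ir_i/\bar r$, where $\bar r=\sum_i\pi_ir_i$. Hence $\pi/2\le q\le2\pi$. To bound the distance, put
$$b=\sum_i\pi_i\delta_i,\qquad\Gamma=\sum_{i,j}\pi_i\pi_j|r_i-r_j|.$$
The triangle inequality gives $\Gamma\le2.5b$ and $\mathrm{TV}(q,\pi)\ge\Gamma/5$. For $i\ne j$ we have $\mathbb E|r_i-r_j|\ge\rho_i\delta_i$, so
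$$\mathbb E\Gamma\ge\sum_i\pi_i(1-\pi_i)\rho_i\delta_i\ge8b/17.$$
Therefore $\Pr(\Gamma\ge b/20)\ge(8/17-1/20)/2.5>1/6$. On that event $\mathrm{TV}(q,\pi)\ge b/100$.

Take $\eta=400\varepsilon$, with $\tau,A,B$ defined from $\pi$ and $\eta$. Use either
$$\delta_i=\frac{\eta}{4A}(\pi_i\vee\tau)^{-2/3}\qquad\text{or}\qquad\delta_i=\frac{\eta}{4B}(\pi_i\vee\tau)^{-1/3}.$$
Both choices have $b=100\varepsilon$, and $\delta_i\le1/4$ by (1). The sum in (6) is at most $\lambda^3\eta^4/A^3$ for the first and $\lambda^2\eta^4/B^3$ for the second. By Lemma A.1, each is at least $1/200$. Hence $n\gtrsim N_\pi(\eta)$.

### C.2 Upper Bound

Suppose $\pi/2\le q\le2\pi$. We show that
$$\operatorname{dist}(q,\pi)\ge\mathrm{TV}(q,\pi)/7,\qquad N_q(\eta)\lesssim N_\pi(\eta/2).\tag{7}$$

If $c\ge4$, the sum defining $\operatorname{dist}$ equals one. If $c<4$, then $|q_i-c\pi_i|\le7q_i$, so that sum is at least $\|q-c\pi\|_1/7$. Moreover,
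$$\|q-\pi\|_1\le\|q-c\pi\|_1+|c-1|\le2\|q-c\pi\|_1.$$
This gives the first inequality.

For the second, let $\tau$ be the threshold for $(\pi,\eta/2)$. The indices with $q_i<\tau/2$ have $\pi_i<\tau$, so their $q$-mass is at most $\eta$. The threshold for $(q,\eta)$ is thus at least $\tau/2$, and $A$ and $B$ can be compared term by term.

Now apply Theorem 4.2(ii) with the translation kernel and input $\varepsilon/7$. This proves Theorem 3.2.

### C.3 Proof of the Corollary

By concavity, $A\le M^{2/3}$ and $B\le M^{1/3}$, with equality for uniform weights. The configurations of Appendix C.1 have at most $M$ modes. This proves the first two claims.

If $Z$ is known, we can evaluate the kernel
$$h(x,x')=\sum_i\frac{\mathbf 1_{C_i}(x)\mathbf 1_{C_i}(x')}{\pi_i}-1$$
at the observations. It is the inner product of the features $((\mathbf 1_{C_i}-\pi_i)/\sqrt{\pi_i})_i$. Under $H_0$, the sum $\sum_{j\ne k}h(X_j,X_k)$ has mean zero and variance at most $2n^2M$. Reject when it exceeds $n\sqrt{2M/\alpha}$.

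Under the alternatives, $\mathbb Eh=\sum_i(q_i-\pi_i)^2/\pi_i\ge4\varepsilon^2$ and $\mathbb Eh^2\le4M+1$. The variance bound (9) below gives power $0.9$ with $n=O(\sqrt M/\varepsilon^2)$. ∎

## D Proof of Proposition 4.1 and Theorem 4.2

### D.1 Level and a Criterion for Power

Condition on Steps 1–3. Under $H_0$, reversibility makes $(X_j,X_j')$ exchangeable. Thus multiplying the $\xi_j$ by independent random signs leaves their joint law unchanged. Over these signs, the left side of (2) has mean zero and variance $2\sum_{j\ne k}h_{jk}^2$, while the right side is fixed. Chebyshev's inequality proves Proposition 4.1. The argument applies to any reversible kernel, partition and finite weights chosen independently of the third batch.

**Lemma D.1.** Let $0\le a_i\le\bar a$ and $m\ge2$. Suppose that $X$ and $X'$ fall in $C_i$ with probabilities $q_i$ and $u_i$. Put
$$S=\sum_ia_i(q_i-u_i)^2,\qquad V^2=\sum_ia_i^2(q_i+u_i)^2,\qquad V_0^2=\sum_{q_i/2\le u_i\le2q_i}a_i^2q_i^2.$$
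If $S>0$ and $mS/V$ exceeds a sufficiently large absolute constant, then (2) holds with probability at least $0.99$. Moreover,
$$V^2\le9(V_0^2+\bar aS).\tag{8}$$

*Proof.* We have $\|\mathbb E\xi_1\|^2=S$. Splitting $h_{12}$ into four terms gives $\mathbb Eh_{12}^2\le4V^2$. The operator norm of $\mathbb E\xi_1\xi_1^\top$ is at most its Hilbert–Schmidt norm, which is $(\mathbb Eh_{12}^2)^{1/2}$. The variance formula for U-statistics therefore gives
$$\operatorname{Var}\sum_{j\ne k}h_{jk}\le2m^2\,\mathbb Eh_{12}^2+4m^3S\,(\mathbb Eh_{12}^2)^{1/2}.\tag{9}$$
The mean of the sum is $m(m-1)S$. By Markov's inequality, the threshold in (2) is $O(mV)$ with probability at least $0.999$. Chebyshev's inequality proves the first claim.

For (8), use $q_i+u_i\le3q_i$ when $q_i/2\le u_i\le2q_i$, and $q_i+u_i\le3|q_i-u_i|$ otherwise. ∎

Rescaling all the weights does not change $S/V$. Changing each weight by a bounded factor changes $S/V$ by a bounded factor. Since order statistics are monotone in their arguments, we may assume $\hat w=w$.

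In what follows $a_i=0$ outside $D$. For $i\in D$,
$$u_i=c\pi_i,\qquad c=Q(\Omega)/P(\Omega).$$
Write $v_i=q_i\vee u_i$ and $\delta_i=\delta(q_i,u_i)$. The scale $c$ depends on the first batch, which is why Lemma A.2(ii) is uniform in $c$.

### D.2 Proof of Theorem 4.2(i)

Put $k=m^{4/7}$ and $\theta=k^{-3/2}=m^{-6/7}$. Choose $C$ so that $k\ge Ln$, and hence $H_k\ge L$. By Lemma A.2(ii), with high probability,
$$\sum_{i\in D}\bar q_if_k(q_i,u_i)\ge\frac L{4k}.$$
The inequality of arithmetic and geometric means gives
$$f_k(q_i,u_i)\le\delta_i\min(\delta_i,kv_i)\le\frac1k+\delta_i^2\min\Big(1,\frac{v_i^2}{\theta^2}\Big).$$
We have $\sum_{i\in D}\bar q_i\le2$ and $\bar q_i\le v_i\vee\theta$. Therefore
$$\sum_{i\in D}\frac{v_i^2\delta_i^2}{v_i\vee\theta}\ge\frac{L/4-2}k.\tag{10}$$

The left side of (10) is at most $\sum_{i\in D}v_i\le2Q(\Omega)$. So $mQ(\Omega)\gtrsim L$, and with high probability $\hat Q$ is within a factor $2$ of $Q(\Omega)$. We may then replace $a_i^{(0)}$ by $(u_i\vee\theta)^{-1}$.

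For these weights, (10) gives $S\gtrsim L/k$. Also $V_0^2\le\sum_i2q_i/\theta\le2/\theta$, and we may take $\bar a=1/\theta$. Hence
$$mS\gtrsim Lk^{3/4}\gtrsim LV_0,\qquad m^2S\gtrsim Lk\,\bar a.$$
Lemma D.1 completes the proof.

### D.3 Proof of Theorem 4.2(ii)

Let $\eta=\varepsilon/12$, define $\tau,A,B$ from $q$ and $\eta$, and assume $m\ge LN_q(\eta)$. Put $Y=\eta\min(\tau,m\tau^2)$. By (1),
$$m\eta\ge L,\qquad m^2Y\ge L^2.\tag{11}$$

The $\lceil3\eta m\rceil$-th of $m$ uniform order statistics lies in $[2\eta,4\eta]$ with high probability. By the quantile coupling, we may therefore assume
$$\sum_{w_i<t}q_i\le4\eta,\qquad\sum_{w_i\le t}q_i\ge2\eta.$$
Condition on $t$, which is independent of $D$. Set
$$I=\{i:q_i\ge\tau,\ w_i\ge t\},\qquad J=\{i:q_i\ge\tau,\ w_i\le t\}.$$
Then $\sum_{i\in J}q_i\ge\eta$. Since $\min(q,|q-u|)\le2q\,\delta(q,u)$, every $c'>0$ satisfies
$$\sum_{i\in I}q_i\,\delta(q_i,c'\pi_i)\ge\varepsilon/2-5\eta=\eta.$$
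Lemma A.2 gives, with high probability,
$$\sum_{D\cap I}\bar q_i\delta_i\ge\eta/4,\qquad\sum_{D\cap J}\bar q_i\ge\eta/2.\tag{12}$$
Since $\Pr(i\in D)\le\min(1,mq_i)$, Markov's inequality gives, with high probability,
$$\sum_{i\in D,\ q_i\ge\tau}q_i^{-2/3}\lesssim mA,\qquad\sum_{i\in D,\ q_i<\tau}q_i^2\lesssim Y.\tag{13}$$

Rescale the weights to $a_i=(u_i\vee b)^{-\gamma}$, where $b=ct/Z$, and take $\bar a=b^{-\gamma}$. Put $W_{2/3}=B$ and $W_{4/3}=mA$. By (13) and the definition of $B$,
$$V_0^2\lesssim W_\gamma+\bar a^2Y.\tag{14}$$

*Choice of $\gamma$.* For $i\in D\cap I$, we have $a_i(q_i-u_i)^2\ge q_i^{2-\gamma}\delta_i^2$. By (12), one of two cases holds.

If $\sum_{D\cap I}q_i\delta_i\ge\eta/8$, take $\gamma=2/3$. The Cauchy–Schwarz inequality gives
$$S\ge\frac{(\sum_{D\cap I}q_i\delta_i)^2}{\sum_{D\cap I}q_i^{2/3}}\gtrsim\frac{\eta^2}B.$$
Otherwise $\sum_{D\cap I}\delta_i\ge m\eta/8$. Take $\gamma=4/3$, so that
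$$S\ge\frac{(\sum_{D\cap I}\delta_i)^2}{\sum_{D\cap I}q_i^{-2/3}}\gtrsim\frac{m\eta^2}A.$$
In both cases, $m\ge LN_q(\eta)$ gives
$$mS\gtrsim L\sqrt{W_\gamma}.\tag{15}$$

*The clipped weights.* We claim that also
$$mS\gtrsim L\bar a\sqrt Y.\tag{16}$$
If $b\ge\tau/2$, then $\bar a^2Y\lesssim\tau^{-2\gamma}Y\le W_\gamma$ by (1), and (15) applies.

If $b<\tau/2$, each $i\in D\cap J$ has $a_i=\bar a$ and $u_i\le q_i/2$. It also satisfies $q_i^2\ge\bar q_i\min(\tau,m\tau^2)$. By (12), $S\ge\bar aY/8$, and (11) gives (16).

Now (14)–(16) give $mS\gtrsim LV_0$, while (11) and (16) give $m^2S\gtrsim L^2\bar a$. Lemma D.1 completes the proof. ∎

## E Proof of Theorem 4.3

The upper bound follows from $n_H\lesssim n^*(\pi,q)$ and Theorem 4.2(i).

For optimality, let $M$ be large and even, and put $\rho=M^{-1/3}$. Let $\pi_0=1/2$, and choose distinct $\pi_1,\dots,\pi_M\in[1/(4M),1/M]$ with sum $1/2$. For $\sigma\in\{-1,1\}^{M/2}$, put $q^\sigma_0=1/2$ and
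$$q^\sigma_{2l-1}=\pi_{2l-1}+\frac{\sigma_l\rho}{8M},\qquad q^\sigma_{2l}=\pi_{2l}-\frac{\sigma_l\rho}{8M}.$$

If $c\le1+\rho/16$, the increased modes satisfy $c\pi_i<q_i^\sigma$ and $\delta(q_i^\sigma,c\pi_i)\gtrsim\rho$. Their total mass is at least $1/8$. If $c>1+\rho/16$, mode $0$ alone contributes $\gtrsim\rho^2$ to the sum defining $H_n$. Thus
$$H_n(\pi,q^\sigma)\gtrsim\min(n\rho^2,\,n^2\rho/M).$$
Theorem 3.1 gives $n^*(\pi,q^\sigma)\lesssim M^{2/3}$ for every $\sigma$.

Now fix a placement and let $\sigma,\sigma'$ be independent and uniform. The $\chi^2$ divergence of the averaged law of $n$ observations from $P^{\otimes n}$ satisfies
$$1+\chi^2=\mathbb E\Big(1+\sum_l\sigma_l\sigma_l'b_l\Big)^n\le\exp\Big(\frac{n^2}2\sum_lb_l^2\Big),\tag{17}$$
where $b_l=(\rho/8M)^2(\pi_{2l-1}^{-1}+\pi_{2l}^{-1})\le\rho^2/M$. The target is fixed, so evaluations give no further information.

A valid test that detects all the $q^\sigma$ therefore needs
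$$n\gtrsim\sqrt M/\rho^2=M^{7/6}=(M^{2/3})^{7/4}.$$
Letting $M\to\infty$ excludes every smaller exponent. ∎

## F Proof of Theorem 5.1

### F.1 Binning a Hölder Function

Let $f$ have Hölder norm at most $2\Lambda$ and vanish outside a set of volume one. Take the grid of side $h$, where $1/h$ is an integer. Call a cube *active* if $\sup|f|\ge C_0h^s$ on it. There are constants $C_0$ and $\ell$ with the following properties.

(a) There are at most $2h^{-d}$ active cubes.

(b) If an active cube $C$ is divided into $\ell^d$ equal subcubes $C'$, then $\sum_{C'}|\int_{C'}f|\gtrsim h^d\sup_C|f|$.

(c) The inactive cubes contribute at most $C_0h^s$ to $\int|f|$.

To see this, consider the polynomials $g$ of degree less than $s$ with $\sup|g|=1$ on the unit cube. They form a compact set with bounded gradients. The integral and the median of $|g|$ are therefore bounded below by positive constants. So is $\sum_{C'}|\int_{C'}g|$, once $\ell$ is large.

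On a cube of side $h$, the function $f$ is within $O(h^s)$ of its Taylor polynomial. For large $C_0$, this proves (b), and shows that $f\ne0$ on at least half of each active cube. Properties (a) and (c) then follow from the volume of the support.

### F.2 Upper Bound

Let $\pi$ and $q$ be the probabilities of the unit cubes, and put $\kappa=s/(s+d)$. Apply Appendix F.1 to $f=p$. A unit cube that contains an active cube has mass $\gtrsim h^{s+d}$. By (c),
$$\sum_{\pi_i<z}\pi_i\lesssim z^\kappa\qquad(0<z\le1).\tag{18}$$
The threshold for $(\pi,\eta)$ thus satisfies $\tau\gtrsim\eta^{1/\kappa}$. For $\gamma\in\{1/3,2/3\}$,
$$\sum_i\pi_i(\pi_i\vee\tau)^{-\gamma}\lesssim1+\int_\tau^1z^{\kappa-\gamma-1}\,dz\lesssim\log(e/\eta)+\eta^{1-\gamma/\kappa}.$$
It follows that
$$N_\pi(\eta)\lesssim\eta^{-2-d/(2s)}+\eta^{-1-2d/(3s)}.\tag{19}$$

Next apply Appendix F.1 to the difference of the two densities, with $h\asymp\varepsilon^{1/s}$ and $C_0h^s\le\varepsilon$. It gives a collection $\mathcal G$ of $O(h^{-d})$ grid cubes of side $h/\ell$, and a constant $c_1>0$, such that
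$$\sum_{C'\in\mathcal G}|Q(C')-P(C')|\ge c_1\varepsilon.$$

Run Algorithm 1 on the unit cubes with input $c_1\varepsilon/28$. Add a fourth rule of the form (2), with unit weights on all grid cubes of side $h/\ell$. Its kernel $\mathcal K_0$ resamples each point from $P$ conditioned on that point's unit cube. The four rules together have level $\alpha$.

If $\|q-\pi\|_1\ge c_1\varepsilon/2$, then (7), (19) and Theorem 4.2(ii) give power $0.95$ at the stated sample size.

Otherwise $\|\mathcal K_0Q-P\|_1=\|q-\pi\|_1<c_1\varepsilon/2$. For the fourth rule, the Cauchy–Schwarz inequality on $\mathcal G$ gives $S\gtrsim\varepsilon^2h^d$. Both $Q$ and $\mathcal K_0Q$ have densities at most $2\Lambda$, so $V^2\lesssim h^d$. By Lemma D.1, a large multiple of $\varepsilon^{-2}h^{-d/2}$ observations suffices. If $P$ is fully known, this last argument applies in both cases, with $\mathcal K_0(x,\cdot)=P$.

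It remains to implement the test by evaluations. By (18), with probability at least $0.99$, all $3m$ observations lie in unit cubes with $\pi_i\gtrsim m^{-1/\kappa}$. Use the Metropolis kernel of Section 5.1, on $\Omega$ for $\mathcal K$ and on each unit cube for $\mathcal K_0$.

By (3) and the relative variance bound, a value of $r$ polynomial in $m$ suffices for the following to hold outside a further event of probability $0.02$. All the $\hat w_i$ are within a factor $2$ of $w_i$, and the perturbed points can be coupled to agree with exact resampling. The power is then at least $0.9$. Reversibility, and hence the level, holds for every density.

### F.3 Lower Bound

The first term is Ingster's bound. Fix a smooth density $p$ supported in the unit cube and bounded below on a smaller cube. Inside that cube, add $\asymp h^{-d}$ disjoint smooth bumps of width $h$, height $\asymp h^s$ and integral zero, with independent random signs. For a suitable $h\asymp\varepsilon^{1/s}$, these are admissible alternatives. The calculation (17), with $b_l\lesssim h^{2s+d}$, gives $n\gtrsim h^{-2s-d/2}$, even when $P$ is known.

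For the second term, take $M=\lfloor h^{-d}/2\rfloor$ light modes, each with weight $h^{s+d}$ and shape $h^{-d}\varphi(\cdot/h)$. Give the remaining weight $1-O(h^s)$ to one heavy mode, whose shape is a fixed smooth density with support of volume at most $1/2$. Each mode occupies its own unit cube.

Use the configurations of Appendix C.1, with $\delta_i=1/4$ on the light modes and $\delta_i=0$ on the heavy mode. The heavy mode is always retained. For small $h$ and large $\Lambda$, all the resulting normalised densities therefore lie in $\mathcal H$.

In the second configuration, the likelihood ratio lies in $[1/2,2]$. Every light mode has $|r_i-1|\ge3/17$, while $\bar r=1+O(h^s)$. Hence $\mathrm{TV}(Q,P)\gtrsim h^s$, and we can choose $h\asymp\varepsilon^{1/s}$ so that this distance is at least $\varepsilon$.

Lemma A.1 and (6) now give $M(nh^{s+d})^3\gtrsim1$. Therefore
$$n\gtrsim h^{-s-2d/3}\asymp\varepsilon^{-1-2d/(3s)}.\qquad∎$$
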